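# Strong minimality and identifiability of discrete-time SARX systems: a short proof

Claude

*Autonomous unpublished manuscript*

**Summary.** Petreczky, Bako, Lecoeuche and Motchon proved that an injective, strongly minimal parametrization of single-input single-output (SISO) switched ARX (SARX) systems is identifiable. We prove this in two short paragraphs, directly from the definitions and for any number of inputs and outputs. We also show that a SISO SARX system is strongly minimal exactly when a $2\times2$ determinant, formed from the highest-lag coefficients, is nonzero for some pair of modes. Finally, we recover generic identifiability for injective polynomial parametrizations that contain a strongly minimal system. Throughout, the systems are noise-free and start at rest, and the switching signal is a free input.

**Keywords:** switched ARX systems, identifiability, strong minimality, regressors

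## 1 Introduction

Estimating the parameters of a model from data is a well-posed task only if different parameter values produce different input-output behaviors. A parametrization with this property is called identifiable. For an ARX model, the obstruction to identifiability is a cancellation between poles and zeros. For switched ARX (*SARX*) models, a change of mode can reveal coefficients that cancel in each mode separately. Petreczky, Bako, Lecoeuche and Motchon [1] handled this through *strong minimality*, which means minimality of the state-space model whose state is the regressor. Their main identifiability result [1, Theorem 2] says that injective, strongly minimal SISO parametrizations are identifiable.

**Contribution of the paper.** We give a short proof of this result and remove the SISO assumption (Theorem 2). Two equivalent SARX systems of the same type have the same regressors, so the differences of their coefficients annihilate every regressor. A nonzero difference therefore confines the state to a proper subspace, and strong minimality fails.

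The span of the regressors also yields three complements, none of which is needed for Theorem 2.

- Theorem 1 characterizes strong minimality. For SISO systems, it shows that both coprimeness hypotheses of [1, Theorem 1] can be dropped.
- Theorem 3 shows that ordinary minimality can replace strong minimality in Theorem 2 for SISO systems with a nonzero input-output map.
- Theorem 4 gives generic strong minimality for polynomial parametrizations containing a strongly minimal system, and generic identifiability if they are also injective.

**Motivation.** The proof in [1, Appendix C] first transfers identifiability to a parametrization of state-space models. It then applies a criterion from [3], which rests on the theorem that equivalent minimal linear switched systems are isomorphic [4]. Lastly, four auxiliary propositions and an induction show that the isomorphism is the identity. Comparing regressors makes all three steps unnecessary. It also shows that observability plays no part in the result.

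**Related work.** The definitions and the SISO case of Theorem 2 are due to [1] and its conference version [2]. The proof in [1] is the only earlier one we know of. The regressor state-space model is standard; for switched systems see Weiland *et al* [5]. Kon *et al* [6] study its reachability and observability for parameter-varying models.

Both ingredients of our argument are classical. That spanning regressors determine the coefficients of a regression is the principle behind persistence of excitation [7, 8]. Vidal [9] and Mu *et al* [10] develop it for switched systems in the harder setting of unknown modes. That the states of a minimal realization span its state space is the elementary part of realization theory; see [11] and [4, Theorem 3 and Procedure 2]. Our contribution is to observe that these two facts suffice. We prove both where they are used, and no proof below relies on a cited result.

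**Outline.** Section 2 contains the definitions. Sections 3.1, 3.2 and 3.3 treat minimality, identifiability and genericity, and Section 4 concludes. The proof of Theorem 2 can be read immediately after Section 2. The other three theorems are proved in the appendices.

**Notations.** The finite nonempty set $Q$ of modes, the input dimension $m\ge1$ and the output dimension $p\ge1$ are fixed. SISO means $m=p=1$. We put $\mathcal U=Q\times\mathbb R^m$ and write $\mathcal U^*$ for the set of finite sequences over $\mathcal U$. The order $\operatorname{ord}F$ of a nonzero formal power series $F(z)$ is the least exponent occurring in it.

## 2 SARX systems and statement of the problem

We work in the setting of [1]. A *hybrid input* is an arbitrary sequence $(q_0,u_0)(q_1,u_1)\cdots$ of elements of $\mathcal U$.

**Definition 1 (SARX systems).** Let $0<n_u\le n_y$ be integers and let $n=pn_y+mn_u$. A *SARX system* of type $(n_y,n_u)$ and dimension $n$ is a family $\mathbf S=\{h_q\}_{q\in Q}$ of real $p\times n$ matrices. Its outputs $y_t$ and *regressors* $\phi_t$ under a hybrid input are given for $t\ge0$ by

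$$
y_t=h_{q_t}\phi_t,\qquad
\phi_t=\begin{bmatrix}y_{t-1}^T&\cdots&y_{t-n_y}^T&u_{t-1}^T&\cdots&u_{t-n_u}^T\end{bmatrix}^T, \tag{1}
$$

where $y_s=0$ and $u_s=0$ for $s<0$. We split $h_q=[\,h_q^1\ \cdots\ h_q^{n_y+n_u}\,]$ into blocks matching those of $\phi_t$.

**Definition 2 (Linear switched systems).** A *linear switched system* (LSS) of dimension $k$ has the form

$$
x_{t+1}=A_{q_t}x_t+B_{q_t}u_t,\qquad y_t=C_{q_t}x_t,
$$

with $x_t\in\mathbb R^k$ and a fixed initial state $x_0$.

The *input-output map* of a system of either kind sends $(q_0,u_0)\cdots(q_t,u_t)$ to $y_t$. Systems with the same input-output map are *equivalent*.

**Definition 3 (Associated LSS).** Write vectors of $\mathbb R^n$ in blocks as in (1), and define matrices $J,E,B$ by

$$
J(\eta_1,\dots,\eta_{n_y};\nu_1,\dots,\nu_{n_u})=(0,\eta_1,\dots,\eta_{n_y-1};\,0,\nu_1,\dots,\nu_{n_u-1}),
$$

$$
E\eta=(\eta,0,\dots,0;\,0,\dots,0),\qquad B\nu=(0,\dots,0;\,\nu,0,\dots,0).
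$$

The LSS $\Sigma_{\mathbf S}$ *associated with* $\mathbf S$ is given by

$$
A_q=J+Eh_q,\qquad B_q=B,\qquad C_q=h_q,\qquad x_0=0.
$$

These are the matrices of [1, Definition 6].

**Lemma 1.** *Under every hybrid input, the state of $\Sigma_{\mathbf S}$ at time $t$ is $\phi_t$, and its output is that of $\mathbf S$.*

*Proof.* By (1), we have $\phi_0=0$, $y_t=C_{q_t}\phi_t$ and

$$
\phi_{t+1}=J\phi_t+Ey_t+Bu_t=A_{q_t}\phi_t+Bu_t. \tag{2}
$$

∎

**Definition 4 (Minimality and strong minimality).** A SARX system $\mathbf S$ is *minimal* if no SARX system of smaller dimension is equivalent to it. It is *strongly minimal* if no LSS of smaller dimension is equivalent to $\Sigma_{\mathbf S}$.

**Definition 5 (Parametrizations and identifiability).** A *parametrization* is a map $\Pi$ from a set $\Theta\subseteq\mathbb R^d$ to the SARX systems of one fixed type. It is *(strongly) minimal* if every $\Pi(\theta)$ is. It is *identifiable* if $\Pi(\theta_1)$ and $\Pi(\theta_2)$ are equivalent only when $\theta_1=\theta_2$.

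An identifiable parametrization must be injective. The problem is to decide when injectivity is enough.

## 3 Main results

Let $V_{\mathbf S}\subseteq\mathbb R^n$ be the span of the regressors of $\mathbf S$, over all times and all hybrid inputs. It contains $\operatorname{im}B$, since $\phi_1=Bu_0$. It is invariant under every $A_q$, as one sees by taking $(q_t,u_t)=(q,0)$ in (2).

### 3.1 Conditions for strong minimality

For a SISO system, define

$$
a_q(z)=1-\sum_{i=1}^{n_y}h_q^iz^i,\qquad b_q(z)=\sum_{j=1}^{n_u}h_q^{n_y+j}z^j.
$$

Thus $b_q/a_q$ is the transfer function of mode $q$, with $z$ standing for the unit delay.

**Lemma 2.** *If $\mathbf S$ is SISO and $V_{\mathbf S}\ne\mathbb R^n$, then $a_qb_r=a_rb_q$ for all $q,r\in Q$.*

*Proof.* Suppose that $h_qx\ne h_rx$ for some $x\in V_{\mathbf S}$ and some modes $q,r$. Then $(A_q-A_r)x$ is a nonzero multiple of the vector $E$, so $E\in V_{\mathbf S}$. Consequently $V_{\mathbf S}$ is invariant under $J=A_q-Eh_q$. It then contains all the vectors $J^kE$ and $J^kB$, which span $\mathbb R^n$. This is a contradiction.

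Hence all the $h_q$ agree on $V_{\mathbf S}$, and every trajectory satisfies $y_t=h_q\phi_t$ for all $q$ and $t$. Take $u_0=1$ and $u_t=0$ for $t>0$, with any modes. The formal series $Y=\sum_t y_tz^t$ satisfies $a_qY=b_q$ for every $q$. Therefore $a_qb_r=a_qa_rY=a_rb_q$. ∎

Let $L_{\mathbf S}$ be the $p|Q|\times(p+m)$ matrix with block rows $[\,h_q^{n_y}\ \ h_q^{n_y+n_u}\,]$, $q\in Q$. It collects the coefficients of the oldest output and the oldest input.

**Theorem 1 (Characterization of strong minimality).** *A SARX system $\mathbf S$ is strongly minimal if and only if $V_{\mathbf S}=\mathbb R^n$ and $\operatorname{rank}L_{\mathbf S}=p+m$. A SISO SARX system is strongly minimal if and only if*

$$
h_q^{n_y}h_r^{n_y+n_u}\ne h_r^{n_y}h_q^{n_y+n_u}\quad\text{for some }q,r\in Q. \tag{3}
$$

*Proof.* See Appendix A. ∎

**Remark 1.** The inequalities in condition (B) of [1, Theorem 1] imply (3). That theorem therefore follows from Theorem 1, without its condition (A) and without the coprimeness requirement in (B).

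**Example 1.** For the system of type $(2,2)$ in [1, Example 3], we have $h_1=[\,8\ \ {-15}\ \ 1\ \ {-3}\,]$ and $h_2=[\,1\ \ 2\ \ 1\ \ 1\,]$. It is strongly minimal because $(-15)\cdot1\ne2\cdot(-3)$.

### 3.2 Conditions for identifiability

The next theorem is the main result. Its last assertion, for $m=p=1$, is [1, Theorem 2].

**Theorem 2 (Strong minimality implies identifiability).** *Let $m$ and $p$ be arbitrary. A strongly minimal SARX system is not equivalent to any other SARX system of the same type. Hence every injective, strongly minimal parametrization is identifiable.*

*Proof.* Let $\mathbf S=\{h_q\}$ and $\mathbf S'=\{g_q\}$ be equivalent and of the same type, with $h_r\ne g_r$ for some mode $r$. Under any hybrid input they have the same outputs, and so the same regressors $\phi_t$. Since $\phi_t$ does not depend on $q_t$, we may take $q_t=r$ and obtain $h_r\phi_t=g_r\phi_t$. Thus every regressor lies in the proper subspace $K=\ker(h_r-g_r)$ of $\mathbb R^n$.

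Let the columns of $M$ be an orthonormal basis of $K$, and put $\xi_t=M^T\phi_t$. Then $\phi_t=M\xi_t$, so (1) and (2) give

$$
\xi_{t+1}=(M^TA_{q_t}M)\,\xi_t+(M^TB)\,u_t,\qquad y_t=(h_{q_t}M)\,\xi_t,\qquad \xi_0=0. \tag{4}
$$

This is an LSS of dimension $\dim K<n$ equivalent to $\Sigma_{\mathbf S}$. So $\mathbf S$ is not strongly minimal, which proves the first assertion. For the second, equivalence of $\Pi(\theta_1)$ and $\Pi(\theta_2)$ now forces $\Pi(\theta_1)=\Pi(\theta_2)$, and injectivity gives $\theta_1=\theta_2$. ∎

The argument also identifies the exact condition for uniqueness of the coefficients.

**Corollary 1.** *A SARX system $\mathbf S$ is the only one of its type with its input-output map if and only if $V_{\mathbf S}=\mathbb R^n$.*

*Proof.* If there is a second such system, the first paragraph of the preceding proof gives $V_{\mathbf S}\subseteq K\ne\mathbb R^n$. Conversely, if $V_{\mathbf S}\ne\mathbb R^n$, choose a nonzero $p\times n$ matrix $\Delta$ that vanishes on $V_{\mathbf S}$. The outputs of $\mathbf S$ satisfy $y_t=(h_{q_t}+\Delta)\phi_t$. This recursion has a unique solution, so $\{h_q+\Delta\}$ is equivalent to $\mathbf S$. ∎

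**Example 2.** Consider the injective parametrization of type $(2,2)$ from [1, Example 2]:

$$
h_1=[\,\theta_1+\theta_2\ \ \ {-\theta_1\theta_2}\ \ \ 1\ \ \ {-\theta_2}\,],\qquad
h_2=[\,2+\theta_2\ \ \ {-2\theta_2}\ \ \ 1\ \ \ {-\theta_2}\,].
$$

The transfer functions of its modes are $z/(1-\theta_1z)$ and $z/(1-2z)$. By Lemma 2 and Corollary 1, it is identifiable on $\{\theta_1\ne2\}$, as found in [1]. By (3), strong minimality holds exactly when $\theta_2^2(\theta_1-2)\ne0$. So the assertion of strong minimality in that example needs the additional condition $\theta_2\ne0$.

The discussion in [1] describes minimality as sufficient for SISO identifiability, while the theorem proved there assumes strong minimality. Ordinary minimality does suffice once the zero input-output map is excluded.

**Theorem 3 (Minimal SISO systems).** *If a SISO SARX system $\mathbf S$ is minimal and its input-output map is not identically zero, then $V_{\mathbf S}=\mathbb R^n$. Hence every injective parametrization by such systems is identifiable.*

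*Proof.* See Appendix B. ∎

**Remark 2.** Every system of type $(1,1)$ is minimal. The family $y_t=\theta y_{t-1}+0\cdot u_{t-1}$ has zero output for all $\theta$, so the zero map must be excluded in Theorem 3. Adjoining a second output $y'_t=u_{t-1}$ gives a minimal family whose input-output map is nonzero and independent of $\theta$. Thus Theorem 3, unlike Theorem 2, does not extend to several outputs.

### 3.3 Generic strong minimality and identifiability

We keep the terminology of [1].

**Definition 6 (Polynomial parametrizations and genericity).** A parametrization $\Pi$ is *polynomial* if $\Theta$ is an affine algebraic variety and the entries of all the $h_q$ are polynomials in $\theta$. It has a property *generically* if its restriction to some nonempty set $\{\theta\in\Theta: P(\theta)\ne0\}$, with $P$ a polynomial, has that property. The *trivial parametrization* uses all entries of all the $h_q$ as free parameters.

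**Theorem 4 (Genericity).** *Let $m$ and $p$ be arbitrary.*

1. *A polynomial parametrization that contains a strongly minimal system is generically strongly minimal.*
2. *An injective polynomial parametrization is generically identifiable if it contains a system with $V_{\mathbf S}=\mathbb R^n$, and in particular if it contains a strongly minimal system.*
3. *The trivial parametrization is generically identifiable, for every type and every number of modes.*

*Proof.* See Appendix C. ∎

Part 1 is [1, Theorem 3], and we keep the Gram determinant argument used there. Parts 2 and 3 extend the generic identifiability results of [1] beyond the SISO case. Injectivity is not listed among the hypotheses of [1, Corollary 3], but it is needed, as a constant parametrization on $\Theta=\mathbb R$ shows.

## 4 Concluding remarks

The coefficients of a SARX system of a given type are determined by its input-output map exactly when its regressors span $\mathbb R^n$. Strong minimality guarantees this, because regressors confined to a proper subspace yield a smaller state-space model. For SISO systems, strong minimality itself can be read off from the highest-lag coefficients. These results assume unrestricted switching, and they do not address recovery from a single data record or with unobserved modes.

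## Appendix A. Proof of Theorem 1

The kernel of $J$ consists of the vectors supported on the last output block and the last input block. Hence $\operatorname{rank}L_{\mathbf S}<p+m$ if and only if there is a vector $w$ with

$$
w\ne0,\qquad Jw=0,\qquad h_qw=0\ \text{ for all }q\in Q. \tag{5}
$$

We combine this observation with the usual reachability and observability arguments (compare [4]), which we write out.

**Necessity.** If $V_{\mathbf S}\ne\mathbb R^n$, then (4) with $K=V_{\mathbf S}$ is a smaller equivalent LSS. If $w$ satisfies (5), then $A_qw=0$ and $C_qw=0$ for all $q$. So $\Sigma_{\mathbf S}$ induces an equivalent LSS on the quotient $\mathbb R^n/\mathbb Rw$. In both cases $\mathbf S$ is not strongly minimal.

**Sufficiency.** Suppose that $V_{\mathbf S}=\mathbb R^n$ and that an LSS $\hat\Sigma$ of dimension less than $n$ is equivalent to $\Sigma_{\mathbf S}$. We construct a vector satisfying (5).

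For $v\in\mathcal U^*$, let $\phi(v)$ and $\hat x(v)$ be the states of $\Sigma_{\mathbf S}$ and $\hat\Sigma$ after the input $v$. Choose $v_1,\dots,v_n$ such that the $\phi(v_i)$ form a basis of $\mathbb R^n$. There are scalars $c_i$, not all zero, with $\sum_ic_i\hat x(v_i)=0$. Put $x=\sum_ic_i\phi(v_i)$, so that $x\ne0$.

Let $k\ge0$ and $r_0,\dots,r_k\in Q$. Comparing the outputs for the input $v_i(r_0,0)\cdots(r_k,0)$ gives

$$
h_{r_k}A_{r_{k-1}}\cdots A_{r_0}\,\phi(v_i)=\hat C_{r_k}\hat A_{r_{k-1}}\cdots\hat A_{r_0}\,\hat x(v_i).
$$

Multiplying by $c_i$ and summing, we obtain $h_{r_k}A_{r_{k-1}}\cdots A_{r_0}x=0$. Since $A_q=J+Eh_q$, induction on $k$ yields $A_{r_{k-1}}\cdots A_{r_0}x=J^kx$. Therefore $h_qJ^kx=0$ for all $q$ and $k$. As $J$ is nilpotent, the sequence $x,Jx,J^2x,\dots$ has a last nonzero term, and that term satisfies (5).

**The SISO case.** Condition (3) says that $\operatorname{rank}L_{\mathbf S}=2$, so it remains to show that (3) implies $V_{\mathbf S}=\mathbb R^n$. The coefficient of $z^{n_y+n_u}$ in $a_qb_r$ is $-h_q^{n_y}h_r^{n_y+n_u}$. Thus (3) gives $a_qb_r\ne a_rb_q$, and Lemma 2 gives $V_{\mathbf S}=\mathbb R^n$. ∎

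## Appendix B. Proof of Theorem 3

Suppose that a nonzero row vector $[\,\alpha_1\ \cdots\ \alpha_{n_y}\ \ \beta_1\ \cdots\ \beta_{n_u}\,]$ annihilates $V_{\mathbf S}$. Put $\alpha=\sum_i\alpha_iz^i$ and $\beta=\sum_j\beta_jz^j$. For every hybrid input, the formal series $Y=\sum_ty_tz^t$ and $U=\sum_tu_tz^t$ then satisfy

$$
\alpha Y+\beta U=0. \tag{6}
$$

Choose a hybrid input with $Y\ne0$. By (1), the output stays zero up to and including the time of the first nonzero input. Hence $U\ne0$ and $\operatorname{ord}Y>\operatorname{ord}U$. Since $\alpha$ and $\beta$ are not both zero, (6) shows that both are nonzero and that $k=\operatorname{ord}\alpha$ satisfies

$$
1\le k<\operatorname{ord}\beta\le n_u.
$$

Now let the hybrid input be arbitrary. Dividing (6) by $\alpha_kz^k$ and comparing coefficients gives

$$
y_t=-\sum_{i=1}^{n_y-k}\frac{\alpha_{k+i}}{\alpha_k}\,y_{t-i}-\sum_{j=1}^{n_u-k}\frac{\beta_{k+j}}{\alpha_k}\,u_{t-j},\qquad t\ge0.
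$$

Using this equation in every mode defines a SARX system of type $(n_y-k,n_u-k)$ equivalent to $\mathbf S$. This contradicts minimality, so $V_{\mathbf S}=\mathbb R^n$. The assertion about parametrizations follows from Corollary 1. ∎

## Appendix C. Proof of Theorem 4

Let $V_k$ be the span of the columns of all products $A_{r_j}\cdots A_{r_1}B$ with $0\le j\le k$. By (2) and the invariance of $V_{\mathbf S}$, we have $V_{\mathbf S}=\bigcup_kV_k$. Since $V_{k+1}=\operatorname{im}B+\sum_qA_qV_k$, this increasing chain is constant from its first repetition onward. As $V_0\ne0$, it follows that $V_{\mathbf S}=V_{n-1}$. So $V_{\mathbf S}$ is the column space of the matrix $R_{\mathbf S}$ obtained by placing the products with $j<n$ side by side.

For a polynomial parametrization and $\mathbf S=\Pi(\theta)$, the functions

$$
P_1(\theta)=\det\big(R_{\mathbf S}R_{\mathbf S}^T\big),\qquad P_2(\theta)=\det\big(L_{\mathbf S}^TL_{\mathbf S}\big)
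$$

are polynomials in $\theta$.

**Part 1.** By Theorem 1, $\Pi(\theta)$ is strongly minimal exactly when $P_1(\theta)P_2(\theta)\ne0$. The set of such $\theta$ is nonempty by assumption.

**Part 2.** We have $V_{\Pi(\theta)}=\mathbb R^n$ exactly when $P_1(\theta)\ne0$. The set of such $\theta$ is nonempty by assumption, and by Theorem 1 it contains every $\theta$ for which $\Pi(\theta)$ is strongly minimal. By Corollary 1 and injectivity, $\Pi$ is identifiable on this set.

**Part 3.** By part 2, it suffices to exhibit one system of the given type with $V_{\mathbf S}=\mathbb R^n$. Writing components as superscripts, use in every mode the equations

$$
y^{(1)}_t=u^{(1)}_{t-n_u},\qquad y^{(i+1)}_t=y^{(i)}_{t-n_y}\quad(1\le i<p).
$$

Up to order, the entries of $\phi_t$ are then $u^{(1)}_{t-l}$ for $1\le l\le n_u+pn_y$, together with $u^{(j)}_{t-l}$ for $2\le j\le m$ and $1\le l\le n_u$. For $t\ge n_u+pn_y$, these are $n$ distinct input samples, each of which can be chosen freely. So $\phi_t$ takes every value in $\mathbb R^n$. ∎

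## References

Statement numbers for [1] and [4] refer to the arXiv versions.

1. M. Petreczky, L. Bako, S. Lecoeuche, K.M.D. Motchon. Minimality and identifiability of discrete-time SARX systems. arXiv:2002.01818, 2020.
2. M. Petreczky, L. Bako, S. Lecoeuche. Minimality and identifiability of SARX systems. *16th IFAC Symposium on System Identification*, 2012.
3. M. Petreczky, L. Bako, J.H. van Schuppen. Identifiability of discrete-time linear switched systems. *Hybrid Systems: Computation and Control*, 2010.
4. M. Petreczky, L. Bako, J.H. van Schuppen. Realization theory of discrete-time linear switched systems. *Automatica* 49, 2013. arXiv:1103.1343.
5. S. Weiland, A.Lj. Juloski, B. Vet. On the equivalence of switched affine models and switched ARX models. *45th IEEE Conference on Decision and Control*, 2006.
6. J. Kon *et al*. A direct state-space realization of discrete-time linear parameter-varying input-output models. Preprint, 2025.
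7. L. Ljung. *System Identification: Theory for the User*, 2nd ed. Prentice Hall, 1999.
8. M. Green, J.B. Moore. Persistence of excitation in linear systems. *Systems & Control Letters* 7, 1986.
9. R. Vidal. Recursive identification of switched ARX systems. *Automatica* 44, 2008.
10. B. Mu, T. Chen, C. Cheng, E.-W. Bai. Identification of switched linear systems: persistence of excitation and numerical algorithms. arXiv:2112.02802, 2021.
11. Z. Sun, S.S. Ge. *Switched Linear Systems: Control and Design*. Springer, 2005.
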